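# Broadcast Channels with Ordered Receivers: Which Orderings Guarantee That Superposition Coding Is Optimal

Claude

*Autonomous unpublished manuscript*

***Abstract:*** **Consider a discrete memoryless broadcast channel with K ≥ 3 receivers and private messages, in which each pair of consecutive receivers is required to be degraded, less noisy or more capable. We determine which of the 3^(K−1) patterns of requirements guarantee that superposition coding achieves the capacity region. They are exactly the patterns in which every link is at least less noisy, and all but at most one of the first K − 2 links are degraded. For the other less noisy patterns, no fixed number of letters suffices. Specifically, for every n we construct a four-receiver less noisy channel, with 16 inputs and a degraded last link, whose capacity region is strictly larger than its n-letter superposition region.**

***Index Terms:*** **broadcast channels, less noisy receivers, more capable receivers, superposition coding.**

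## I. INTRODUCTION

Many capacity theorems rest on a comparison between receivers. For two outputs $Y,Z$ of an input $X$, three comparisons are classical, and each implies the next:

- $\mathsf D$: $Z$ is a stochastically degraded version of $Y$.
- $\mathsf L$: $Y$ is less noisy than $Z$, that is, $I(U;Y)\ge I(U;Z)$ whenever $U\to X\to(Y,Z)$.
- $\mathsf M$: $Y$ is more capable than $Z$, that is, $I(X;Y)\ge I(X;Z)$ for all input laws.

Superposition coding is optimal for degraded broadcast channels with any number of receivers [3], [4]. With two receivers it is also optimal under $\mathsf L$ [5] and under $\mathsf M$ [6].

Farsani [1] chained such comparisons to obtain a strong interference regime for $K$ users. His model case was a broadcast channel with a chain of more capable receivers. He found its sum capacity and noted that the two-receiver theorem for the whole region does not seem to extend. He studied chains of less noisy receivers in [2].

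Nair and Xia [8] showed that superposition coding can fail for three more capable receivers. Nair and Wang [7] proved it optimal for three less noisy receivers, and for longer chains that can be interleaved with a degraded chain of virtual receivers. They left the less noisy case $K\ge4$ open.

Here we find exactly which chains of comparisons make superposition coding optimal. A *pattern* is a word in $\{\mathsf D,\mathsf L,\mathsf M\}^{K-1}$. A channel *has* the pattern if $(Y_k,Y_{k+1})$ satisfies the $k$-th comparison for each $k$. Our results for $K\ge3$ are the following.

1. If the pattern contains no $\mathsf M$ and has at most one $\mathsf L$ in its first $K-2$ positions, superposition coding is optimal. This extends the three-receiver theorem of [7] to every $K$, and needs no interleaving chain.
2. Every other pattern has a channel for which superposition coding is not optimal.
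3. If two of the first $K-2$ positions differ from $\mathsf D$, then for each $n$ the pattern has a channel for which even $n$-letter superposition coding is not optimal.

The position of a degraded link therefore matters. The patterns $\mathsf{DLL}$ and $\mathsf{LDL}$ are solved by one letter, whereas no fixed number of letters solves $\mathsf{LLD}$.

Section II contains the lemmas. Section III treats patterns containing $\mathsf M$. Section IV constructs the four-receiver channels, and Section V proves the capacity theorem and the classification. Alphabets are finite, and logarithms are natural unless stated otherwise.

## II. NEW LEMMAS

We use superposition coding with joint decoding and rate splitting [13]. Take a Markov chain $U_K\to\dots\to U_2\to U_1=X$, with $U_{K+1}$ constant. We may assume that $U_k$ includes $U_{k+1}$ for $k\ge 2$. Let the layer rates $r_k\ge0$ and message rates $R_k\ge 0$ satisfy

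$$\sum_{k=l}^{l'-1}r_k\le I(U_l;Y_l|U_{l'})\quad(1\le l<l'\le K+1),\qquad \sum_{k\ge j}R_k\le\sum_{k\ge j}r_k\quad(1\le j\le K).\tag{1}$$

The closed convex hull of these tuples $(R_k)$ is the *superposition region* $\mathcal S$. Let $\mathcal S_n$ be $1/n$ times the superposition region of $n$ channel uses. Each $\mathcal S_n$ lies in the capacity region $\mathcal C$. Define

$$V_n(\lambda)=\frac1n\sup\sum_{k=1}^K\lambda_kI(U_k;Y_k^n|U_{k+1}),\qquad U_1=X^n.\tag{2}$$

The first lemma collects standard facts.

***Lemma 1)*** *Suppose that every link is less noisy, and let $0\le\lambda_1\le\dots\le\lambda_K$. The maximum of $\sum\lambda_kR_k$ is $V_n(\lambda)$ on $\mathcal S_n$ and $\sup_nV_n(\lambda)$ on $\mathcal C$. If $V_n(\lambda)\le V_1(\lambda)$ for all $n$ and all such $\lambda$, then $\mathcal C=\mathcal S$, and both equal the closure of the set of tuples with*

$$R_k\le I(U_k;Y_k|U_{k+1}),\qquad k=1,\dots,K.\tag{3}$$

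*Proof of Lemma 1)* The less noisy order is preserved under products, as one sees by exchanging one output at a time. The order also shows that $r_k=I(U_k;Y_k|U_{k+1})$ satisfies (1). Conversely, (1) gives $\sum\lambda_kR_k\le\sum\lambda_kr_k$. This proves the claim for $\mathcal S_n$. The claim for $\mathcal C$ follows from Fano's inequality, with $U_k$ consisting of messages $k,\dots,K$.

For arbitrary $\lambda\ge0$, put $\tilde\lambda_k=\max_{j\le k}\lambda_j$. Under the last hypothesis, $\sum\lambda_kR_k\le V_1(\tilde\lambda)$ on $\mathcal C$. On a maximal interval $l\le k<l'$ where $\tilde\lambda$ is constant, the terms of (2) sum to at most $\lambda_lI(U_l;Y_l|U_{l'})$. The region (3) attains these values with weights $\lambda$ if we set $U_{l+1}=\dots=U_{l'}$. That region is convex by time sharing, so it contains $\mathcal C$. ■

Next we introduce a family of channels. Fix $s\in(0,1)$ and $c>0$. Let $S\in\{0,1\}$, $N=S-s$ and $W\in\{\pm1\}$. An *atom* is a pair $(a,b)\in\mathbb R^2$, identified with the function $\ell=1+aN+bW/c$. Only atoms with $\ell\ge0$ are used.

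All measures below have finite support. A measure $\sigma$ on atoms is *balanced* if $\int a\,d\sigma=\int b\,d\sigma=0$. Put

$$\phi(x)=(1+x)\ln(1+x)-x,\qquad \Phi_\sigma(y,z)=\int\phi(ay+bz)\,d\sigma .$$

Note that $0\le\phi(x)\le x^2$ and $\phi''(x)=1/(1+x)$.

A positive balanced $\sigma$ of mass at most one defines a channel $O_\sigma$. It outputs the atom $\ell$ with probability $\sigma(\ell)\ell(S,W)$, and an erasure otherwise. The erasure probability does not depend on the input. The *reference law* of the output gives the atom $\ell$ probability $\sigma(\ell)$.

Write $D(O^n|U)$ for the average divergence of $P_{O^n|U}$ from the product reference law. Direct substitution gives

$$D(O_\sigma|U)=\mathbb E\,\Phi_\sigma(y,z),\qquad y=\mathbb E[N|U],\quad z=\mathbb E[W|U]/c.\tag{4}$$

If $U'$ includes $U$ and $U'\to (S^n,W^n)\to O^n$, then $I(U';O^n|U)=D(O^n|U')-D(O^n|U)$.

Given $U$ and two letters $i\ne j$, evaluate $\ell$ at letter $i$ and $\ell'$ at letter $j$. With $L=\mathbb E[\ell|U]$ and $L'=\mathbb E[\ell'|U]$, define the bilinear form

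$$\langle\sigma,\sigma'\rangle=\mathbb E\iint LL'\,\phi\!\left(\frac{\operatorname{Cov}(\ell,\ell'|U)}{LL'}\right)d\sigma(\ell)\,d\sigma'(\ell').\tag{5}$$

Terms with $LL'=0$ are zero. Tilting the conditional law by $\ell'/L'$ moves the point $w=(y,z)$ of letter $i$ by a vector $d(\ell')$. Integrating over $\ell$ in (5) gives

$$\langle\sigma,\sigma'\rangle=\mathbb E\int L'\,\big[\Phi_\sigma(w+d)-\Phi_\sigma(w)-\nabla\Phi_\sigma(w)\cdot d\big]\,d\sigma'(\ell').\tag{6}$$

***Lemma 2)***

*(a) If $\Phi_\sigma$ is convex and $\sigma'\ge0$, then $\langle\sigma,\sigma'\rangle\ge0$ and $\langle\sigma',\sigma\rangle\ge0$.*

*(b) Fix $n$ and a positive balanced $\sigma$. As $\theta\to0$, uniformly over the laws of $(U,S^n,W^n)$,*

$$D(O_{\theta\sigma}^n|U)=\theta\sum_i\mathbb E\,\Phi_\sigma(y_i,z_i)+\theta^2\sum_{i<j}\langle\sigma,\sigma\rangle_{ij}+O(\theta^3).$$

*Proof of Lemma 2)* Part (a) follows from (6), and from (6) with the letters exchanged.

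For (b), the divergence is the sum of the one-letter divergences (4) and the total correlation $\sum_iH(O_i|U)-H(O^n|U)$. Condition on the set of unerased positions, which is independent of the input. Sets with at most one element contribute nothing to the total correlation. Sets with three or more elements contribute $O(\theta^3)$.

Let $\|\sigma\|$ be the mass of $\sigma$. The set $\{i,j\}$ has probability $\theta^2\|\sigma\|^2+O(\theta^3)$. Given that set, the conditional mutual information of the two outputs is $\langle\sigma,\sigma\rangle_{ij}/\|\sigma\|^2$, by (5) and balance. ■

The next two lemmas produce a less noisy pair of channels that are almost equally informative along the line $y=z$.

***Lemma 3)*** *Let $0<c\le1/2$, and let $\mathcal J\subseteq[-1/c,1/c]$ be a compact interval with $0$ in its interior. Let $f$ be smooth on $\mathcal J$, and let $m_0\in\mathbb R$. There is a signed measure $\sigma$ on $(0,c/4)$ with $\int d\sigma=m_0$ such that $F(z)=\int\frac{t}{1+tz}\,d\sigma(t)$ satisfies*

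$$|F-f|+|F'-f'|\le z^6/4\quad\text{on }\mathcal J.$$

*Proof of Lemma 3)* For distinct $t_0,\dots,t_k\in(0,c/4)$, the function $z^k/\prod_i(1+t_iz)$ is a linear combination of the functions $1/(1+t_iz)$. It tends to $z^k$ in $C^8(\mathcal J)$ as the $t_i$ tend to zero. Hence the functions $\int d\sigma(t)/(1+tz)$ are dense in $C^8(\mathcal J)$.

The same rational functions, for $k\le7$, have a triangular array of Taylor coefficients at $0$. We can therefore approximate $m_0-zf(z)$ with an error $e$ that is arbitrarily small in $C^8$ and whose derivatives of orders $0,\dots,7$ vanish at $0$. Since $\int d\sigma/(1+tz)=\int d\sigma-zF(z)$, we get $\int d\sigma=m_0$ and $F-f=-e/z$. Taylor's theorem gives the bound. ■

***Lemma 4)*** *Let $\mathcal I=[-1/60,3/2]$. Let $\nu_0$ be a balanced signed measure whose atoms have $b=0$ and $1+ay>0$ on $\mathcal I$. Suppose that*

$$\int\frac{a^2}{1+ay}\Big(h-\frac{ka}{1+az}\Big)^2d\nu_0\ge2(h^2+k^2)\qquad(y,z\in\mathcal I;\ h,k\in\mathbb R).\tag{7}$$

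*For each $0<c\le1/2$, put $\mathcal R=\mathcal I\times[-1/c,1/c]$. There is a balanced signed measure $\nu_1$ such that:*

*(a) its atoms satisfy $|a|\le c$ and $|ay+bz|\le1/2$ on $\mathcal R$, and $\int a^2d|\nu_1|\le1$;*

*(b) $\Gamma=\Phi_{\nu_0+\nu_1}$ is convex and nonnegative on $\mathcal R$;*

*(c) $\Gamma(z,z)=O(z^8)$ as $z\to0$, and $\Gamma(1,1)\le1$.*

*Proof of Lemma 4)* Put $u=y-z$ and $t=a+b$, so that $ay+bz=au+tz$. For a measure $\nu$ and $z\in\mathcal I$, define

$$A(z)=\int\frac{t^2\,d\nu}{1+tz},\qquad B(z)=\int\frac{at\,d\nu}{1+tz}.$$

The Hessian of $\Phi_\nu$ in the coordinates $(u,z)$, evaluated at a vector $(h,k)$, is

$$\int\frac{(ah+tk)^2}{1+au+tz}d\nu=\int\frac{a^2}{1+au+tz}\Big(h-\frac{ukt}{1+tz}\Big)^2d\nu+2hkB+uk^2B'+k^2A.\tag{8}$$

To check this, expand the square of $ah+tk=a\big(h-\frac{ukt}{1+tz}\big)+tk\,\frac{1+au+tz}{1+tz}$.

We first make $B$ small. Let $B_0$ be the function $B$ of $\nu_0$. Apply Lemma 3 on $\mathcal I$ with $f=-B_0$ and $m_0=0$, obtaining $\sigma_1$. For $0<\alpha\le c/8$, add to $\nu_0$ the atoms $(\alpha,t-\alpha)$ with masses $\sigma_1(t)/\alpha$. Call the sum $\nu'$. For every $\alpha$, it satisfies $\int a\,d\nu'=0$ and

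$$|B|+|B'|\le z^6/4\quad\text{on }\mathcal I.$$

The new atoms contribute $O(\alpha)$ to $\int a^2d|\nu'|$. Fix $\alpha$ so small that this contribution is at most one and, using (7), so that:

- the first integral on the right of (8) is at least $h^2+u^2k^2$ when $y,z\in\mathcal I$;
- $\partial_u^2\Phi_{\nu'}\ge1$ throughout $\mathcal R$.

We now adjust $A$. Let $A_1$ be the function $A$ of $\nu'$. Choose a smooth $f$ on $[-1/c,1/c]$ such that

$$f=2z^6-A_1\ \text{ on }[-1/120,1],\qquad f\ge2z^6-A_1\ \text{ on }\mathcal I,\qquad f\ge\Lambda+z^6\ \text{ outside }\mathcal I.$$

Here $\Lambda$ is a large constant. Apply Lemma 3 with $m_0=-\int t\,d\nu'$, obtaining $\sigma_2$. Add the atoms $(0,t)$ with masses $\sigma_2(t)/t$. Let $\nu_1$ consist of both groups of added atoms. It is balanced and satisfies (a). The second group changes the Hessian only by adding $F(z)$ to its $(z,z)$ entry.

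For $z\in\mathcal I$ we now have $A\ge z^6\ge B^2+B'^2$. Hence (8) is at least

$$h^2+u^2k^2+2hkB+uk^2B'+k^2A\ge k^2(A-B^2-B'^2/4)\ge0 .$$

For $z\notin\mathcal I$, the Hessian of $\Phi_{\nu'}$ is bounded and its $(u,u)$ entry is at least one. Since $F\ge\Lambda$ there, a large $\Lambda$ makes the Hessian of $\Gamma$ positive definite. Thus $\Gamma$ is convex. It vanishes at the origin together with its gradient, so it is nonnegative.

Finally, $\frac{d^2}{dz^2}\Gamma(z,z)=A(z)\le3z^6$ on $[-1/120,1]$, which gives (c). ■

## III. A RELATED SCENARIO: ONE MORE CAPABLE LINK

We first show that one more capable link can spoil optimality, on either side of a degraded link. The first example is an elementary version of the phenomenon found in [8]. The second uses the two-letter method of [9], [10].

***Theorem 1)*** *Each of the patterns $\mathsf{DM}$ and $\mathsf{MD}$ has a channel with $\mathcal S\ne\mathcal C$.*

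*Proof of Theorem 1, pattern $\mathsf{DM}$)* We measure rates in bits here. Let $X=(A,B)$ be two bits, and let $Y_1=X$. Receiver 2 sees either $B$ or $A\oplus B$, each with probability $1/2$, and knows which. Receiver 3 sees $A$, erased with probability $1/2$. The pattern holds because $H(B)+H(A\oplus B)\ge H(A)$.

From (1), $2R_3\le1-H(A|U_2)$. Moreover,

$$R_1+R_2+R_3\le H(X|U_2)+1-\tfrac12H(B|U_2)-\tfrac12H(A\oplus B|U_2)\le1+H(A|U_2).$$

So $R_1+R_2+3R_3\le2$ on $\mathcal S$. Sending message 1 on $B$ and message 3 on $A$ achieves $(1,0,1/2)$, which violates this bound. ■

*Proof of Theorem 1, pattern $\mathsf{MD}$)* Let $X=(X_0,G)$, where $X_0=(A_1,A_2,B,C)$ and $G$ both lie in $\{\pm1\}^4$. Put $A=(A_1,A_2)$, and fix a small $\tau>0$.

For $e\in\mathbb R^2$, the *probe* $e$ is a $\pm1$ output with mean $\tau\,e\cdot A$. A $\pm1$ variable with mean $x$ has entropy $\ln2-\psi(x)$, where $\psi(x)=x^2/2+O(x^4)$.

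Set $p=1/20$, $\kappa=1/50$ and $g=(6,2)$. Each receiver obtains one randomly selected observation from its list and knows which one it obtained. With the remaining probability it obtains an erasure.

- Receiver 3 obtains probe $(1,0)$, probe $(0,1)$ or $C$, each with probability $p$.
- Receiver 2 has these three observations with the same probabilities. It also obtains probe $g$ with probability $\kappa p$, and a noisy copy of $B$ with probability $p$. The flip probability of this copy has binary entropy $\kappa\psi(\tau g\cdot A)$.
- Receiver 1 obtains probe $(4,0)$ with probability $p$ and $C$ with probability $1.01p$. It obtains $G$ or the coordinatewise product $GX_0$, each with probability $1/4$.

Receiver 3 is degraded from receiver 2. Also $I(X;Y_1)\ge H(X_0)/4\ge I(X;Y_2)$, so the pattern holds.

With $U=U_3$, (1) gives

$$\kappa R_1+(1+\kappa)R_2+(1+1.01\kappa)R_3\le\kappa I(X;Y_1|U)+I(X;Y_2|U)+(1+1.01\kappa)I(U;Y_3).\tag{9}$$

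Let $F_0$ be the right side for uniform $X$ and $U=C$. In general, the observations of $C$ contribute $(1+1.01\kappa)pH(C)$. The noise entropies of probe $g$ and of the copy of $B$ have a constant weighted sum. Bounding the remaining output entropies by their maxima, and writing $x=\mathbb E[A|U]$, shows that the right side is at most

$$F_0+\kappa p\,\mathbb E\big[1.01\psi(\tau x_1)+1.01\psi(\tau x_2)-\psi(4\tau x_1)-\psi(\tau g\cdot x)\big].$$

The form $16x_1^2+(g\cdot x)^2-1.01|x|^2$ is positive definite, since $50.99\cdot2.99>144$. Thus (9) is at most $F_0$ for small $\tau$.

Now use two letters. Let $T$ be a fair sign, and set

$$P(A=a,A'=a'|T)=\tfrac1{16}\big(1+\tfrac T5\,a^{\top}Ma'\big),\qquad M=\begin{pmatrix}0&1\\1&-3\end{pmatrix}.$$

Let all other inputs be independent and uniform, and let $U=(T,C,C')$. Each letter attains $F_0$, and the two letters are unconditionally independent. The two-letter value of the right side of (9) is therefore

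$$2F_0-\kappa J_1-J_2+(1+1.01\kappa)J_3,\qquad J_k=I(Y_k;Y_k'|U).$$

Only pairs of probes contribute to $J_k$, and probes $e,e'$ have mutual information $\psi(\tau^2e^\top Me'/5)$. Since $Mg=(2,0)$, we obtain, up to $O(\tau^8)$,

$$J_1=0,\qquad J_2=\frac{p^2\tau^4}{50}(11+8\kappa+144\kappa^2),\qquad J_3=\frac{11p^2\tau^4}{50}.$$

Because $8+144\kappa<11$, the two-letter value exceeds $2F_0$.

To achieve it, take $U_2=(U,X_0,X_0')$. For the two-letter channel, set $r_3=I(U;Y_3)$, $r_2=I(U_2;Y_2|U)$ and $r_1=I(X;Y_1|U)-r_2>0$. The other constraints in (1) follow from three facts:

- $I(U;Y_2)\ge r_3$, by degradedness;
- $I(U_2;Y_1|U)=O(\tau^2)<r_2$, since $r_2\to2p\ln2$;
- $I(U;Y_1)\ge2.02p\ln2>r_3$, since $r_3\to2p\ln2$. ■

## IV. THE FOUR-RECEIVER CHANNEL

***Theorem 2)*** *For every $n$ there is a four-receiver less noisy broadcast channel with 16 inputs, in which $Y_4$ is a function of $Y_3$, such that $\mathcal C$ is strictly larger than the convex hull of $\mathcal S_1\cup\dots\cup\mathcal S_n$.*

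The channel reveals information about a bit $S$ only with a probability of order $\theta$. Reusing the same bit in $m$ letters gains an amount of order $\theta^2$ for each of the $\binom m2$ pairs. A scheme with $n$ letters has only $\binom n2$ pairs, and we bound its gain per pair by a constant multiple of ours. This constant does not depend on $m$, so a large $m$ wins.

The proof occupies the rest of this section. Put $m=100n$. The parameters are chosen in the following order: a small absolute constant $\delta$, then $c=\delta/(4m)$, then a small $s$, and finally a small $\theta$.

### A. The measures

Let $\beta$ have mass $1$ at $(30,0)$ and mass $60$ at $(-\frac12,0)$. It is balanced, and

$$Q_\beta:=\int a^2d\beta=915,\qquad \frac{Q_\beta}4-2\int\phi(a)\,d\beta>57.\tag{10}$$

Indeed, $\phi(30)<76.46$ and $60\,\phi(-\frac12)<9.21$.

Let $\eta$ have mass $\Lambda_0\delta^{-4}$ at each atom $(j\delta,0)$, for $j=\pm1,\pm2,\pm3$. Then $Q_\eta:=\int a^2d\eta=28\Lambda_0\delta^{-2}$.

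We check (7) for $\nu_0=\eta-\beta$. The integral against $\beta$ is at most $C_\beta(h^2+k^2)$ for an absolute constant $C_\beta$. With $h=\delta\tilde h$, the integral against $\eta$ converges, as a quadratic form and uniformly in $y,z$, to $\Lambda_0(28\tilde h^2+196k^2)$ as $\delta\to0$. So (7) holds for $\Lambda_0=C_\beta+2$ and all small $\delta$.

Put $C_0=2^{15}$. We also require $\delta\le1/8$ and $8C_0\delta^4Q_\eta\le1$. One more absolute restriction on $\delta$ appears in Part E.

Take $\nu_1$ and $\Gamma$ from Lemma 4, and put $\nu=\nu_0+\nu_1$. Let $\gamma$ be $|\nu_1|$ plus its image under $(a,b)\mapsto(-a,-b)$. These measures do not depend on $s$.

For small $s\le1/60$, set

$$v=s(1-s),\quad\varepsilon=v^7,\quad\omega=\frac\varepsilon v,\quad\rho=\frac{\varepsilon}{2Q_\beta v^2},\quad\rho'=\frac{2C_0\delta^4\varepsilon}{Q_\eta v^2}.$$

Let $\Delta$ have mass $s$ at $(1/s,0)$ and mass $1-s$ at $(-1/(1-s),0)$. The channel $O_\Delta$ reveals $S$.

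By partial fractions, there is a symmetric signed measure $\chi$ on the atoms of $\eta$ with

$$\Phi_\chi''(y)=\frac{C_0\varepsilon}{v^2}\cdot\frac{(y/v)^4-\delta^4}{\prod_{j=1}^3(1-j^2\delta^2y^2)}.\tag{11}$$

The denominator lies in $[\frac12,1]$ for $|y|\le1$. The total variation of $\chi$ is $O(\varepsilon v^{-6})=O(v)$, so $|\chi|\le\eta$ for small $s$. Since $\Phi_\eta''\ge Q_\eta$,

$$\Phi_{\chi+\rho'\eta}\ \text{is convex on }[-1,1].\tag{12}$$

Define three positive balanced measures:

$$\mu_3=\beta+\omega\Delta+\gamma,\qquad\mu_2=\mu_3+\nu=\eta+\omega\Delta+(\gamma+\nu_1),\qquad\mu_1=\mu_2+\chi.$$

We describe a posterior law of $S$ by $\xi=\mathbb E[N|U]/v$. Put

$$p(\xi)=\frac{\Phi_\chi(v\xi)}\varepsilon,\qquad r(\xi)=\frac{\rho\,\Phi_\beta(v\xi)-\omega\,\Phi_\Delta(v\xi)}\varepsilon .$$

The function $p$ is even. By (11), $p'<0$ on $(0,\delta]$, $p'$ increases after $\delta$, and $p'(2\delta)>0$. Thus $p$ has its minimum at $\pm\xi_*$, with $\delta<\xi_*<2\delta$.

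Let $q=0$ on $[-\xi_*,\xi_*]$, and let $q=p-p(\xi_*)$ elsewhere. Then $q$ is convex. We claim that, for small $s$,

$$2r\le q\le p-p(\xi_*),\qquad \xi^2\le\tfrac14+q(\xi).\tag{13}$$

For $|\xi|\ge\frac12$, (11) gives $q\ge C_0(|\xi|-2\delta)^6/30\ge\xi^2$, while $\phi(x)\le x^2$ gives $r\le\xi^2/2$. On $|\xi|\le\frac12$, the function $r''$ converges uniformly to $\frac12-\frac1{1+\xi}\le-\frac16$ as $s\to0$. Since $r(0)=r'(0)=0$, we have $r\le0$ there. This proves (13).

### B. The channel

Use the increasing weights

$$\lambda_1=1-\rho',\qquad\lambda_2=1,\qquad\lambda_3=1+\theta\|\gamma\|,\qquad\lambda_4=(1+\rho)\lambda_3.$$

The input is $X=(S,W,G,B)$, where $G,B\in\{\pm1\}$. Let $O_k=O_{\theta\mu_k/\lambda_k}$ for $k=1,2,3$. The outputs are as follows.

- $Y_1=(G,O_1,Z)$. Here $Z$ is $B$ flipped with a probability depending on $(S,W)$, chosen so that $H(Z|X=x)=(\theta/\lambda_1)\Phi_{\mu_1}(N,W/c)$.
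- $Y_2=(G,O_2)$.
- $Y_3=(G,O_3)$, unless $O_3$ is an atom $(a,b)$ of $\gamma$. In that case $Y_3=(Ga,Gb)$, and $G$ is withheld. For every input, $G$ is shown with probability $1/\lambda_3$.
- $Y_4=O_3$ if $O_3$ is an atom of $\beta$, and $Y_4$ is an erasure otherwise. Thus $Y_4$ is a function of $Y_3$, and its law is that of $O_{\theta\beta/\lambda_3}$.

We verify the less noisy order by convexity, in the manner of van Dijk [12]. The functions

$$\frac{\Phi_{\mu_1}}{\lambda_1}-\Phi_{\mu_2}=\frac{\Phi_{\chi+\rho'\mu_2}}{\lambda_1},\qquad \Phi_{\mu_2}-\frac{\Phi_{\mu_3}}{\lambda_3}=\Gamma+\Big(1-\frac1{\lambda_3}\Big)\Phi_{\mu_3}$$

are convex, by (12), $\mu_2\ge\eta$ and Lemma 4. By (4) and Jensen's inequality, $I(U;O_1|G)\ge I(U;O_2|G)\ge I(U;O_3|G)$. Since $Y_3$ is a function of $(G,O_3)$, all three links are less noisy.

### C. Expansion of the weighted sum

For a chain of auxiliaries on $l\le m$ letters, define

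$$\Psi=\lambda_4D(Y_4^l|U_4)+\sum_{k=1}^3\lambda_kI(U_k;Y_k^l|U_{k+1}).$$

Since $D(Y_4^l|U_4)\ge I(U_4;Y_4^l)$, this is at least the sum in (2).

Let $\bar O=O_{\theta(\beta+\omega\Delta)/\lambda_3}$, which can be obtained as a function of $Y_3$. Give $Y_3$ the reference law induced by that of $O_3$ and an independent uniform $G$. Then

$$\begin{aligned}
D(Y_3^l|U_4)&\ge D(\bar O^l|U_4),\\
\lambda_3D(Y_3^l|U_3)&\le l\ln2-H(G^l|U_3)+\lambda_3D(O_3^l|U_3,G^l),\\
I(U_2;Y_2^l|U_3)&=H(G^l|U_3)-H(G^l|U_2)+D(O_2^l|U_2,G^l)-D(O_2^l|U_3,G^l),\\
I(X^l;Y_1^l|U_2)&\le H(G^l|U_2)+l\ln2-D(O_1^l|U_2,G^l).
\end{aligned}\tag{14}$$

The first line is data processing, and the third is the chain rule. In the fourth line, $H(Z^l|X^l)$ cancels $D(O_1^l|X^l)$.

For the second line, condition on the set $E$ of positions where $G$ is shown. The shown signs contribute $|E|\ln2-H(G_E|U_3)$ to the divergence. We have $H(G_E|U_3)\ge\sum_{i\in E}H(G_i|G^{i-1},U_3)$, and each position lies in $E$ with probability $1/\lambda_3$. The remaining divergence can only increase when we condition on all of $G^l$. Given $G^l$, the atoms seen by receiver 3 are a relabelling of $O_3^l$ that preserves the reference law.

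Give the subscripts $4,3,2$ to quantities conditioned on $U_4$, $(U_3,G^l)$ and $(U_2,G^l)$, respectively. Combining (14) with Lemma 2(b) and $\lambda_3=1+O(\theta)$ gives

$$\Psi\le l(1+\lambda_1)\ln2+\theta\sum_i\mathbb E\big[\varepsilon r(\xi_{i,4})-\Gamma(y_{i,3},z_{i,3})-\varepsilon p(\xi_{i,2})\big]+\theta^2\sum_{i<j}\Theta_{ij}+O(\theta^3).\tag{15}$$

Here $\Theta_{ij}=\Theta^{(4)}+\Theta^{(3)}+\Theta^{(2)}$, where

$$\begin{aligned}
\Theta^{(4)}&=(1+\rho)\langle\beta,\beta\rangle_4-\langle\beta+\omega\Delta,\beta+\omega\Delta\rangle_4,\\
\Theta^{(3)}&=\langle\mu_3,\mu_3\rangle_3-\langle\mu_2,\mu_2\rangle_3,\\
\Theta^{(2)}&=\langle\mu_2,\mu_2\rangle_2-\langle\mu_1,\mu_1\rangle_2/\lambda_1 .
\end{aligned}$$

The error term is uniform over all chains. Equality holds in (14) and (15) when three conditions are met:

- $G^l$ is a function of $U_3$;
- $G^l$ is uniform and independent of $(U_4,S^l,W^l)$;
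- $B^l$ is uniform and independent of $(U_2,S^l,W^l)$.

### D. An upper bound for at most $n$ letters

By Lemma 2(a),

$$\Theta^{(4)}\le\rho\langle\beta,\beta\rangle_4,\qquad\Theta^{(3)}=-\langle\nu,\mu_2\rangle_3-\langle\mu_3,\nu\rangle_3\le0.$$

Write $\mu_2=\eta+\mu'$ with $\mu'\ge0$. Then $\mu_1-(\lambda_1\eta+\mu')=\chi+\rho'\eta$. Applying (12) and Lemma 2(a) in each argument gives

$$\frac{\langle\mu_1,\mu_1\rangle}{\lambda_1}\ge\frac{\langle\lambda_1\eta+\mu',\lambda_1\eta+\mu'\rangle}{\lambda_1}\ge\langle\mu_2,\mu_2\rangle-\rho'\langle\eta,\eta\rangle .$$

Therefore $\Theta_{ij}\le\rho\langle\beta,\beta\rangle_4+\rho'\langle\eta,\eta\rangle_2$. The measure $\nu_1$, which depends on $m$, does not appear in this bound.

The atoms of $\beta$ and $\eta$ have $L\ge\frac12$. For either measure, (5) gives $\langle\sigma,\sigma\rangle\le4Q_\sigma^2\,\mathbb E\operatorname{Cov}(S_i,S_j|U)^2$. Also $\operatorname{Var}(S_i|U)\le v(1+|\xi_i|)$, so the squared covariance is at most $v^2(2+\xi_i^2+\xi_j^2)$. Using $\mathbb E\xi_{i,4}^2\le\mathbb E\xi_{i,2}^2$ and $2Q_\beta+8C_0\delta^4Q_\eta\le1831$, we obtain

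$$\Theta_{ij}\le1831\,\varepsilon\,\big(2+\mathbb E\xi_{i,2}^2+\mathbb E\xi_{j,2}^2\big).$$

By (13), for $l\le n$,

$$\sum_{i<j}\Theta_{ij}\le1831\,\varepsilon(n-1)\sum_i\big(\tfrac54+\mathbb E\,q(\xi_{i,2})\big).$$

For the terms of order $\theta$, (13) and Jensen's inequality give

$$\mathbb E\,r(\xi_{i,4})-\mathbb E\,p(\xi_{i,2})\le-p(\xi_*)-\tfrac12\mathbb E\,q(\xi_{i,2}).$$

When $1831\,n\theta\le\frac12$, the terms containing $q$ have a nonpositive total in (15). Recall also that $\Gamma\ge0$. With $V_*=(1+\lambda_1)\ln2-\theta\varepsilon p(\xi_*)$, we conclude that

$$V_l(\lambda)\le V_*+2300(n-1)\,\varepsilon\theta^2+O(\theta^3)\qquad(l\le n).\tag{16}$$

### E. A better scheme

Take $S_1=\dots=S_m=S$ with $P(S=1)=s$. Given $S$, let the $W_i$ be independent with mean $cN$. Let $G^m$ and $B^m$ be independent and uniform.

The log-likelihood ratio for $S$ given $W^m$ has modulus at most $2mc$. Hence the posterior given $W^m$ satisfies $|\xi|\le e^{2mc}-1\le\delta<\xi_*$. Given $W^m$, draw a sign $T$ with mean $\xi/\xi_*$, and let $S=1$ with conditional probability $s+vT\xi_*$. This preserves the law of $(S,W^m)$. Put

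$$U_4=\text{constant},\qquad U_3=G^m,\qquad U_2=(G^m,W^m,T).$$

Equality holds in (15). We have $\xi_{i,4}=0$, $(y_{i,3},z_{i,3})=(0,0)$ and $\xi_{i,2}=\pm\xi_*$. Consequently

$$\Psi=mV_*+\binom m2\theta^2\,\Theta_{12}+O(\theta^3).\tag{17}$$

The letters are exchangeable, so the bilinear forms are symmetric. We estimate the three parts of $\Theta_{12}$ as $s\to0$.

*Level 4.* At levels 4 and 3, every atom has $L=1$. Two atoms have covariance $vtt'$, where $t=a+b$ and $t'=a'+b'$. Thus

$$\langle\beta,\beta\rangle=v^2\big(\tfrac12Q_\beta^2+o(1)\big),\qquad\langle\Delta,\beta\rangle=v\Big(\int\phi(a)\,d\beta+o(1)\Big),\qquad\langle\Delta,\Delta\rangle\le\ln2.$$

Since $\omega^2=o(\varepsilon)$, (10) gives

$$\Theta^{(4)}=\rho\langle\beta,\beta\rangle-2\omega\langle\Delta,\beta\rangle-\omega^2\langle\Delta,\Delta\rangle\ge(57-o(1))\,\varepsilon.$$

*Level 3.* An atom at one letter moves the other letter from $(0,0)$ to $(vt,vt)$. By (6),

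$$-\Theta^{(3)}=\langle\nu,\mu_2+\mu_3\rangle=\int\Gamma(vt,vt)\,d(\mu_2+\mu_3).$$

Apart from $2\omega\Delta$, this measure does not depend on $s$. By Lemma 4(c), that fixed part contributes $O(v^8)=o(\varepsilon)$. The part $2\omega\Delta$ contributes

$$2\omega\big[s\,\Gamma(1-s,1-s)+(1-s)\Gamma(-s,-s)\big]\le(2+o(1))\,\varepsilon.$$

*Level 2.* Here

$$-\Theta^{(2)}=\langle\chi,\mu_1+\mu_2\rangle+\frac{\rho'}{\lambda_1}\langle\mu_1,\mu_1\rangle.$$

Given $U_2$, all the $W_i$ are known, and $S$ has variance $v_*\le2v$. Two atoms have covariance $aa'v_*$.

Let $\mu^\circ$ be $\mu_1-\omega\Delta$ or $\mu_2-\omega\Delta$. Its atoms satisfy $|a|\le3\delta$ and $\frac12\le L\le\frac32$. Also $\int a^2d\mu^\circ\le2Q_\eta+3\le3Q_\eta$.

Such an atom moves $\xi$ from $\pm\xi_*$ by at most $4|a|$, so $\xi$ stays in $[-14\delta,14\delta]$. On that interval $|p''|=O(\delta^4)$. Therefore (6) and (5) give, respectively,

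$$|\langle\chi,\mu^\circ\rangle|=O(\delta^4Q_\eta)\,\varepsilon,\qquad\rho'\langle\mu^\circ,\mu^\circ\rangle\le4\rho'(3Q_\eta)^2(2v)^2=O(\delta^4Q_\eta)\,\varepsilon.$$

Both bounds are $O(\delta^2)\varepsilon$ with absolute constants.

The terms involving $\Delta$ are negligible. By (6), $\omega|\langle\chi,\Delta\rangle|\le\omega v\sup|\Phi_\chi''|=O(v\varepsilon)$. The others are $O(\rho'\omega)=O(v^{11})$. If the absolute constant $\delta$ is small enough, then $\Theta^{(2)}\ge-(1+o(1))\varepsilon$.

We can now fix $s$ so that $\Theta_{12}\ge50\varepsilon$.

It remains to achieve the term $D(Y_4^m|U_4)$ in $\Psi$ as a rate. Take $b$ independent copies of the block, and permute all $bm$ positions by a uniform permutation $\Pi$. Set $U_4=\Pi$, and include $\Pi$ in the other auxiliaries. The terms for receivers 1, 2 and 3 are multiplied by $b$.

The sequence $Y_4^{bm}$ is uniform on each type class. Its type converges in probability to the law of $Y_4$, which is the reference law. Hence $H(Y_4^{bm})=bmH(Y_4)-o(b)$, and

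$$I(\Pi;Y_4^{bm})=b\big[mH(Y_4)-H(Y_4^m)\big]-o(b).$$

The bracket is the divergence term of one block. Lemma 1 and (17) now give

$$\max_{\mathcal C}\sum_k\lambda_kR_k\ge V_*+25(m-1)\,\varepsilon\theta^2-O(\theta^3).\tag{18}$$

Since $25(100n-1)>2300(n-1)$, the bound (18) exceeds (16) for small $\theta$. This proves Theorem 2. ■

***Remark 1)*** The channel in Theorem 2 depends on $n$, and its gap is very small. The theorem rules out any bound on the number of letters that depends only on the input alphabet size and $K$. It does not exhibit one channel that defeats every $n$, and it does not exclude a capacity formula of another kind.

## V. THE K-RECEIVER CHANNEL

We now prove the positive result. The converse uses the method of proving subadditivity of weighted sums over product channels [11], together with the comparison inequality of Nair and Wang [7, Lemma 1]. The additional idea is to let each factor of the product supply a different degraded group of outputs to the auxiliaries of the other factor.

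***Theorem 3)*** *Let $K\ge3$, and let $Y_k$ be less noisy than $Y_{k+1}$ for every $k$. Suppose that for some $m\in\{2,\dots,K-1\}$, both $Y_1,\dots,Y_{m-1}$ and $Y_m,\dots,Y_{K-1}$ are degraded chains. Then $\mathcal C=\mathcal S$, and the capacity region is given by (3).*

*Proof of Theorem 3)* Fix $0\le\lambda_1\le\dots\le\lambda_K$. The one-letter sum in (2) equals

$$\lambda_KI(X;Y_K)+\sum_{k=2}^Kf_k(X|U_k),\qquad f_k(X|U)=\lambda_{k-1}I(X;Y_{k-1}|U)-\lambda_kI(X;Y_k|U).\tag{19}$$

The hypotheses are preserved under products. By Lemma 1 and induction, it suffices to show that the supremum of (19) is subadditive for two channels that satisfy the hypotheses with the same $m$. Mark the second channel by primes. Only the marginal channels matter, so we take each degraded chain to be physically degraded.

Let $(U_k)$ be a nested chain for the product channel. For a fixed $k$, write $J_{a,b}=I(Y_a;Y_b'|U_k)$. The chain rule gives

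$$\begin{aligned}
f_k(X,X'|U_k)&=f_k(X|U_k)+f_k(X'|U_k)-\lambda_{k-1}J_{k-1,k-1}+\lambda_kJ_{k,k},\\
f_k(X|U_k,Y_b')&=f_k(X|U_k)-\lambda_{k-1}J_{k-1,b}+\lambda_kJ_{k,b},\\
f_k(X'|U_k,Y_a)&=f_k(X'|U_k)-\lambda_{k-1}J_{a,k-1}+\lambda_kJ_{a,k}.
\end{aligned}\tag{20}$$

Define auxiliaries for the two factors by

$$\tilde U_k=\begin{cases}(U_k,Y'_{k-1},\dots,Y'_{m-1}),&k\le m,\\ U_k,&k>m,\end{cases}\qquad
\tilde U_k'=\begin{cases}(U_k,Y_m,\dots,Y_{K-1}),&k\le m,\\ (U_k,Y_{k-1},\dots,Y_{K-1}),&k>m.\end{cases}$$

Both sequences are nested, and each is admissible for its factor. By physical degradedness, only the first output in each list affects $f_k$. Put

$$e_k=f_k(X,X'|U_k)-f_k(X|\tilde U_k)-f_k(X'|\tilde U_k').$$

For $k>m$, (20) gives $e_k=\lambda_k(J_{k,k}-J_{k-1,k})$. This is nonpositive because $Y_{k-1}$ is less noisy than $Y_k$.

For $k\le m$, (20) and $\lambda_{k-1}\le\lambda_k$ give

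$$\begin{aligned}e_k&=\lambda_k(J_{k,k}-J_{k,k-1})+\lambda_{k-1}J_{m,k-1}-\lambda_kJ_{m,k}\\&\le\lambda_k\big[(J_{m,k-1}-J_{m,k})-(J_{k,k-1}-J_{k,k})\big].\end{aligned}$$

The bracket vanishes for $k=m$. For $k<m$, the output $Y_k'$ is physically degraded from $Y'_{k-1}$, so the bracket equals

$$I(Y_m;Y'_{k-1}|Y_k',U_k)-I(Y_k;Y'_{k-1}|Y_k',U_k).$$

This is nonpositive, because $Y_k$ is less noisy than $Y_m$ and $(U_k,Y'_{k-1},Y'_k)\to X\to(Y_k,Y_m)$.

Finally, $I(X,X';Y_K,Y_K')\le I(X;Y_K)+I(X';Y_K')$. Summing these inequalities proves subadditivity. ■

***Remark 2)*** For $K=3$, Theorem 3 is the theorem of [7]. For $K\ge4$ it covers channels that are not interleavable, since the non-interleavable example in [7, Remark 2] has pattern $\mathsf{DLD}$.

The three theorems together give the classification.

***Theorem 4)*** *Fix $K\ge3$ and a pattern in $\{\mathsf D,\mathsf L,\mathsf M\}^{K-1}$.*

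*(a) Every channel with this pattern satisfies $\mathcal C=\mathcal S$ if and only if the pattern contains no $\mathsf M$ and has at most one $\mathsf L$ in its first $K-2$ positions.*

*(b) If at least two of the first $K-2$ positions differ from $\mathsf D$, then for every $n$ some channel with this pattern and 16 inputs has a capacity region strictly larger than the convex hull of $\mathcal S_1\cup\dots\cup\mathcal S_n$.*

*Proof of Theorem 4)* Sufficiency in (a) is Theorem 3.

For the other claims we duplicate receivers. Identical receivers satisfy all three comparisons, and duplication preserves a counterexample. Indeed, suppose that only receivers $k_1<\dots<k_d$ have messages. In (1), keep their auxiliaries and merge the layers $k_i,\dots,k_{i+1}-1$, where $k_{d+1}=K+1$. The result satisfies (1) for those $d$ receivers. The same holds for any number of letters.

For (b), let $a<b\le K-2$ be positions that differ from $\mathsf D$, and use the channel of Theorem 2. Give its first output to receivers $1,\dots,a$, its second to $a+1,\dots,b$, its third to $b+1,\dots,K-1$, and its fourth to $K$. This also proves necessity in (a) for patterns without $\mathsf M$.

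If the pattern contains $\mathsf M$, that link has a neighbouring link, because $K\ge3$. Place the appropriate channel of Theorem 1 on these two links, and duplicate its first and last receivers to fill the remaining positions. ■
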